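# Sharp Sample Thresholds for Linear Acyclic Causal Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many samples are needed to learn the causal order of a Linear Non-Gaussian Acyclic Model (LiNGAM) on $p$ variables. We assume that the standardized edge weights are bounded away from $0$ and $\infty$, and that the standardized errors are sub-exponential with $k$-th cumulants bounded away from $0$. When these cumulants have a common magnitude, we show that the minimax sample size over all directed acyclic graphs is
$$p+p^{1-1/k+o(1)},$$
and that it is attained in polynomial time. For skewed errors this is $p+p^{2/3+o(1)}$. The same threshold holds for unequal cumulants on transitive graphs and on graphs of bounded out-degree. For unequal cumulants on arbitrary graphs the sample size is $(1+o(1))p$, provided each edge weight stays away from at most two exceptional values. We assume neither faithfulness nor a bound on the condition number.

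## 1 Introduction

A linear structural equation model on a directed acyclic graph (DAG) $G=(V,E)$ generates a random vector $X$ from independent errors $\varepsilon_w$ by
$$X_w=\sum_{v\to w\in E}\lambda_{vw}X_v+\varepsilon_w,\qquad w\in V. \tag{1}$$
If the errors are non-Gaussian, the distribution of $X$ determines $G$ [12]. Gigliotti and Robeva [6] describe the second- and third-order moments of this model by rank conditions. They use these conditions to find the sink of a complete DAG, and they measure by simulation how the success rate grows with the sample size.

Their experiment raises the question of how many samples such moment equations need when the graph is large and dense. With $p=|V|$ variables there are order $p^3$ third moments, and the covariance matrix can have a condition number exponential in $p$.

We show that barely more than $p$ samples suffice, and we find the exponent of the excess (Theorem 3.1). In this regime the sample covariance matrix is inconsistent, and regression residuals are almost Gaussian. Their cumulants nevertheless shrink by a known factor that depends only on the dimensions (Theorem 3.3). The moment equations can therefore still be tested, until the shrunken cumulants fall below the sampling noise. We prove that beyond this point every method fails.

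**Example 1.1.** Let $G$ be the complete DAG on $1,\dots,p$. Let all weights equal $1$, and let the errors be i.i.d. standardized Gamma variables with skewness $\kappa$. Then $\operatorname{Var}(X_1)=1$ and $\operatorname{Var}(X_p)\ge4^{p-2}$.

The population residual of $X_v$ on all other variables is proportional to $\varepsilon_v-\varepsilon_{v+1}-\dots-\varepsilon_p$. Its skewness is $\kappa$ for the sink, and at most $\kappa/3$ in absolute value for every other vertex. With $n$ samples, the skewness of the least squares residual is this value times $((n-p)/n)^{3/2}$, up to an error of about $n^{-1/2}$. So the sink is visible once $n-p$ is somewhat larger than $p^{2/3}$.

Section 2 defines the models and reviews earlier work. Section 3 states the main results, and Section 4 gives the tests for sinks. The probabilistic proofs are in Section 5. Section 6 treats recovery of the edges, and Section 7 lists what remains open.

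## 2 Background

### 2.1 Preliminaries

We write $\operatorname{ch}(v)$ for the set of children of $v$. A *causal order* is an ordering of $V$ in which every edge points forward. A set $U\subseteq V$ is *ancestral* if it contains the parents of its elements. In that case $X_U$ satisfies (1) for the induced graph $G[U]$.

The errors have mean zero and variances $\sigma_v^2>0$. We put
$$\xi_v=\varepsilon_v/\sigma_v,\qquad \beta_{vw}=\lambda_{vw}\sigma_v/\sigma_w .$$
These quantities do not depend on the units of measurement. Throughout, $k\ge3$ and $K\ge2$ are fixed, and $\kappa_v$ is the $k$-th cumulant of $\xi_v$.

**Definition 2.1.** The class $\mathcal L$ consists of the models (1), on any DAG with $p$ vertices, whose edges and vertices satisfy
$$1/K\le|\beta_{vw}|\le K,\qquad |\kappa_v|\ge1/K,\qquad (\mathbb E|\xi_v|^t)^{1/t}\le Kt\quad(t\ge1).$$
We consider three subclasses.

- In $\mathcal L_1$, all $|\kappa_v|$ are equal. Their common value is unknown.
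- In $\mathcal L_2$, every edge $v\to w$ satisfies $|\operatorname{ch}(w)\setminus\operatorname{ch}(v)|\le K$.
- In $\mathcal L_3$, every edge $v\to w$ satisfies $|\kappa_v-\kappa_w(-\beta_{vw})^{k-2}|\ge1/K$.

The classes $\mathcal L_1$ and $\mathcal L_3$ allow every DAG. The class $\mathcal L_2$ allows all transitive DAGs, including complete ones, and all DAGs of out-degree at most $K$.

**Problem 2.2.** For a class $\mathcal C$ of models, find the least number $n^*(\mathcal C)$ of i.i.d. samples from which some procedure returns a causal order with probability at least $2/3$, for every model in $\mathcal C$.

Fix an ancestral set $U$ and $n>|U|$ samples. Let $Z_v$ be the population residual of $X_v$ on $X_{U\setminus v}$, scaled to variance $1$. Let $R_v\in\mathbb R^n$ be the corresponding least squares residual, without intercept, scaled so that $\|R_v\|^2=n$. Let $\Xi$ be the $n\times|U|$ matrix of standardized errors, and put
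$$y(a)=\Xi(\Xi^T\Xi)^{-1}a,\qquad a\in\mathbb R^U .$$

**Lemma 2.3.** Let $a^v$ be the unit vector in the direction of $e_v-\sum_{w\in\operatorname{ch}(v)\cap U}\beta_{vw}e_w$. Then $Z_v=\langle a^v,\xi_U\rangle$. If $\Xi$ has full column rank, then $R_v$ is a positive multiple of $y(a^v)$.

*Proof.* Restrict all matrices to $U$. Let $S$ be the covariance matrix, $\mathbf X$ the data matrix, $\Lambda=(\lambda_{vw})$ and $D=\operatorname{diag}(\sigma_v)$. Up to positive factors, the residuals are the entries of $S^{-1}X=(I-\Lambda)D^{-1}\xi$ and the columns of
$$\mathbf X(\mathbf X^T\mathbf X)^{-1}=\Xi(\Xi^T\Xi)^{-1}D^{-1}(I-\Lambda)^T.\qquad\square$$

Only direct effects appear in $a^v$. This is why path cancellations and the condition number play no role below.

### 2.2 Prior work

**Moment equations.** Theorem 3.1 of [6] attaches a matrix $M_v$ of moments to each vertex and characterizes the model by the ranks of these matrices. If all of $U\setminus v$ is allowed as the parent set of $v$, the rank condition says that
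$$\mathbb E[Z_vX_wX_z]=0\qquad\text{for all } w\in U\setminus v,\ z\in U. \tag{2}$$
Our tests for $k=3$ on $\mathcal L_2$ and $\mathcal L_3$ use linear combinations of these equations. The strategy of deleting sinks with the help of the precision matrix comes from Ghoshal and Honorio [5] and, for LiNGAM, from Zhao, He and Wang [14].

**Sample complexity.** Wang and Drton [13] prove high-dimensional consistency under an in-degree bound, eigenvalue bounds and a form of faithfulness. The guarantee in [14] avoids faithfulness. It assumes incoherence and at least order $d^6\log p$ samples, where $d$ is the size of the largest Markov blanket.

Oh, Han and Park [9] obtain the optimal rate $\Theta(d_{\rm in}\log(p/d_{\rm in}))$ for recovering a graph of in-degree $d_{\rm in}$ with sub-Gaussian errors. When $d_{\rm in}$ is proportional to $p$, this is of order $p$ with an unspecified constant. Jin [8] finds the sharp rate for two variables. To our knowledge, neither the leading constant nor the second-order term in Problem 2.2 was known.

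**Residuals.** Anscombe [1] expressed the expected third and fourth powers of residuals through the entries of the projection matrix, for a fixed design and independent errors. That setting corresponds to a sink. For any other vertex, $Z_v$ depends on the regressors, and this is the case we must control. Our lower bound is an instance of the principle that most projections look Gaussian [3].

### 2.3 Notation

We write $\circ$ for the entrywise product and $\mathbf 1$ for the all-ones vector. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. For $x_1,\dots,x_k\in\mathbb R^n$, the multilinear form $\widehat{\operatorname{cum}}(x_1,\dots,x_k)$ is the joint cumulant of the empirical distribution of their coordinates.

As in [4], we write $Y\prec c$ or $Y=O_\prec(c)$ if, for all $\epsilon,N>0$,
$$\mathbb P(\|Y\|>n^\epsilon c)\le Cn^{-N},\qquad C=C(k,K,\epsilon,N).$$
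Such bounds absorb logarithms, and polynomially many of them hold simultaneously. An event has *overwhelming probability* if it fails with probability $O(n^{-N})$ for every $N$, uniformly over the models considered.

## 3 The sample threshold

**Theorem 3.1.** Fix $\epsilon>0$.

(a) For each of $\mathcal L_1$ and $\mathcal L_2$, a polynomial-time procedure returns a causal order with overwhelming probability whenever $n-p\ge n^{1-1/k+\epsilon}$.

(b) The same holds for $\mathcal L_3$ whenever $n-p\ge n^{1-1/(2k+1)+\epsilon}$.

(c) There is a constant $K_0(k)$ with the following property. If $K\ge K_0(k)$ and $n\le p+p^{1-1/k-\epsilon}$, then every procedure fails with probability at least $1/2-o(1)$ on some model in $\mathcal L_1\cap\mathcal L_2\cap\mathcal L_3$. Its graph can be taken transitive and of out-degree at most $2$.

Consequently, for $K\ge K_0(k)$ and $p\to\infty$,
$$n^*(\mathcal L_i)=p+p^{1-1/k+o(1)}\quad(i=1,2),\qquad n^*(\mathcal L_3)=(1+o(1))p .$$

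**Remark 3.2.** Every non-Gaussian sub-exponential law has a nonzero cumulant of some order $k\ge3$. Part (a) therefore covers errors that are scaled copies of any one such law. The leading constant is $1$ however close that fixed law is to a Gaussian. The exponent is $2/3$ for skewness and $3/4$ for kurtosis.

The upper bounds rest on the next theorem. Of the conditions in Definition 2.1, it uses only the moment bound.

**Theorem 3.3.** Let $U$ be ancestral, and suppose $m=n-|U|\ge n^{2/3}$. Then, for all vertices in $U$,
$$\tfrac1n\langle R_v,R_w\rangle=\mathbb E[Z_vZ_w]+O_\prec(m^{-1/2}),$$
$$\widehat{\operatorname{cum}}(R_{v_1},\dots,R_{v_k})=\Big(\frac mn\Big)^{k/2}\operatorname{cum}(Z_{v_1},\dots,Z_{v_k})+O_\prec(n^{-1/2}).$$

*Proof sketch.* We build $y(a)$ by adding the columns of $\Xi$ one at a time. Each step adds a vector orthogonal to the current one, so Hermite polynomials of the coordinates obey an exact addition formula. We control the resulting sums by martingale estimates and induction on the degree. The full proof is in Section 5.3. $\square$

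The two terms in the second formula balance at $m=n^{1-1/k}$.

## 4 Equations that detect sinks

Fix an ancestral set $U$. For $i=0,1,2$ define
$$s_{vw}=\langle a^v,a^w\rangle,\qquad t^{(i)}_{vw}=\sum_j\kappa_j(a^v_j)^{k-i}(a_j^w)^i .$$
These are the covariance and the $k$-th joint cumulants of $Z_v$ and $Z_w$. We use three quantities:
$$t_v=t^{(0)}_{vv},\qquad d_{vw}=t^{(2)}_{vw}-s_{vw}t^{(1)}_{vw},\qquad \Delta_v=\sum_j\kappa_j^2(a_j^v)^{2k-2}-t_v^2 .$$
For $k=3$ we have $d_{vw}=\mathbb E[Z_v(Z_w-s_{vw}Z_v)Z_w]$, which is a combination of the left sides of (2).

**Lemma 4.1.** There are $\delta>0$ and $d_0$, depending only on $k$ and $K$, such that the following hold in $\mathcal L$.

1. If $v$ is a sink of $G[U]$, then $t_v=\kappa_v$, $\Delta_v=0$, and $d_{vw}=0$ for all $w$.
2. If $|t_v|\ge1/(4K)$, then $a^v$ has at most $d_0$ nonzero entries.
3. In $\mathcal L_1$, every non-sink has $|t_v|\le|\kappa_v|-2\delta$.
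4. In $\mathcal L_2$, every non-sink with $|t_v|\ge1/(4K)$ has $|d_{vw}|\ge2\delta$ for some $w$.
5. In $\mathcal L_3$, every non-sink with $|t_v|\ge1/(4K)$ has $\Delta_v\ge2\delta$.

*Proof.* A sink has $a^v=e_v$, which gives part 1.

If $a^v$ has $d$ nonzero entries, their magnitudes lie between $K^{-2}d^{-1/2}$ and $K^2d^{-1/2}$. Also $|t_v|\le\max_j|\kappa_j|\cdot\max_j|a^v_j|$, and the $\kappa_j$ are bounded. This gives part 2. For a non-sink, $\max_j|a_j^v|\le(1+K^{-4})^{-1/2}$, which gives part 3.

For part 4, let $w$ be the last child of $v$ in $U$ in some causal order. The supports of $a^v$ and $a^w$ meet only in $w$. With $x=a^v_w$ we get
$$d_{vw}=\kappa_w\,x^{k-2}(1-x^2)(a_w^w)^2 .$$
Here $1-x^2\ge(a_v^v)^2$, and $w$ has at most $d_0+K$ children in $U$. So every factor is bounded away from zero.

For part 5, write $a=a^v$ and let $w$ be any child of $v$ in $U$. Lagrange's identity gives
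$$\Delta_v=\sum_{j<l}a_j^2a_l^2\big(\kappa_ja_j^{k-2}-\kappa_la_l^{k-2}\big)^2\ge a_v^{2k-2}a_w^2\big(\kappa_v-\kappa_w(-\beta_{vw})^{k-2}\big)^2.\qquad\square$$

We estimate $s_{vw}$ by $\hat s_{vw}=\langle R_v,R_w\rangle/n$. We estimate $t^{(i)}_{vw}$ by $(n/m)^{k/2}$ times the corresponding sample cumulant. This defines $\hat t_v$ and $\hat d_{vw}$.

To estimate $\Delta_v$, let $H\in\mathbb R^n$ be the vector such that
$$\tfrac1n\langle x,H\rangle=\widehat{\operatorname{cum}}(x,R_v,\dots,R_v)\qquad\text{for all }x\in\mathbb R^n, \tag{3}$$
with $k-1$ copies of $R_v$. Let $P^v$ project onto the orthogonal complement of the data columns indexed by $U\setminus v$. Put
$$\hat\Delta_v=-\frac1n\Big(\frac nm\Big)^k\sum_{i\ne l}P^v_{il}H_iH_l .$$

**Proposition 4.2.** If $a^v$ has at most $d_0$ nonzero entries and $m\ge n^{1-1/(2k+1)+\epsilon}$, then $\hat\Delta_v=\Delta_v+O_\prec(n^{-c})$ for some $c=c(k,\epsilon)>0$.

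The proof is in Section 5.4.

*Proof of Theorem 3.1(a) and (b).* Start with $U=V$. Declare $v\in U$ a sink by the following rule.

- For $\mathcal L_1$: $|\hat t_v|\ge\max_{w\in U}|\hat t_w|-\delta$.
- For $\mathcal L_2$: $|\hat t_v|\ge1/(2K)$ and $\max_{w\in U}|\hat d_{vw}|\le\delta$.
- For $\mathcal L_3$: $|\hat t_v|\ge1/(2K)$ and $\hat\Delta_v\le\delta$.

Delete all declared sinks and repeat, reporting failure if none is declared. Output the vertices in reverse order of deletion. This takes polynomial time.

Let $U_0=V$, and let $U_{i+1}$ be $U_i$ with the sinks of $G[U_i]$ removed. This gives at most $p$ nonempty ancestral sets, and they do not depend on the data. By Theorem 3.3, all $\hat t_v$ and $\hat d_{vw}$ for these sets have error
$$O_\prec\big(m^{-1/2}+n^{(k-1)/2}m^{-k/2}\big).$$
Since $m\ge n-p$, this is bounded by a negative power of $n$.

In the last two rules, vertices with $|t_v|<1/(4K)$ are therefore rejected. In case (b), Proposition 4.2 applies to all other vertices. By Lemma 4.1, with overwhelming probability the rule selects exactly the sinks of every $G[U_i]$. On this event the procedure visits $U_0,U_1,\dots$ and returns a causal order. $\square$

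## 5 Proofs

### 5.1 Two inequalities

**Polynomials.** Let $f$ be a polynomial of bounded degree in independent variables with uniformly bounded sub-exponential norms. Integrating the tail bound of [7, Theorem 1.2] gives, for every $t\ge1$,
$$\|f-\mathbb Ef\|_{L^t}\le C_t\sum_{d\ge1}\|\mathbb E\nabla^df\|_F . \tag{4}$$

Let $\zeta$ be a vector of such variables, centered and of variance $1$. Let $u=B\zeta$ and $\Gamma=BB^T$ for a fixed matrix $B$ with rows $B_i$. Define the vectors $A_s$ of *Appell polynomials* of $u$ by
$$\sum_s A_{s,i}\frac{z^s}{s!}=\frac{e^{zu_i}}{\mathbb Ee^{zu_i}}.$$
Thus $A_0=\mathbf 1$, $A_1=u$ and $A_{2,i}=u_i^2-\Gamma_{ii}$. For $s\ge1$, the variable $A_{s,i}$ has mean zero, and its derivative in $u_i$ is $sA_{s-1,i}$. So the only nonzero expected derivative of $\langle g,A_s\rangle$ is $s!\sum_ig_iB_i^{\otimes s}$. Applying (4) to each row of a fixed matrix $L$ with at most $n$ rows gives
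$$\|LA_s\|^2\prec\operatorname{tr}(L\Gamma^{\circ s}L^T),\qquad s\ge1. \tag{5}$$

**Martingales.** For matrix martingale differences $D_j$ and $t\ge2$, the inequality of Ricard and Xu [11] gives
$$\Big\|\sum_jD_j\Big\|_t^2\le(t-1)\sum_j\|D_j\|_t^2,\qquad\text{where }\|D\|_t^t=\mathbb E\operatorname{tr}(D^TD)^{t/2}.$$
Below, $D_j$ has size at most $n\times n$. It is a polynomial of bounded degree in the $j$-th column of $\Xi$, with predictable coefficients that are $O_\prec(n^C)$. For deterministic $c_j\ge n^{-C}$ it follows that
$$D_j\prec c_j\ \text{ for all }j\quad\Longrightarrow\quad\sum_jD_j\prec\Big(\sum_jc_j^2\Big)^{1/2}. \tag{6}$$
To see this, set $D_j$ to zero on the predictable event that a coefficient exceeds $n^{C+1}$. All moments are then polynomially bounded, so $D_j\prec c_j$ gives $\|D_j\|_t\le C_{t,\epsilon}n^{\epsilon+1/t}c_j$. Now apply Markov's inequality with $t$ large.

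### 5.2 Adding one column at a time

Let $\Xi$ have columns $\boldsymbol\xi_1,\dots,\boldsymbol\xi_q$, with $m=n-q\ge\sqrt n$. Let $P_j$ project onto the orthogonal complement of the first $j$ columns. Put
$$m_j=n-j,\qquad\eta_j=m_j/n,\qquad\Gamma_j=P_j/\eta_j,$$
$$u_j=P_{j-1}\boldsymbol\xi_j/\sqrt{\eta_{j-1}},\qquad\rho_j=\|u_j\|^2/n,$$
and let $\pi_j\in\mathbb R^n$ be the diagonal of $\Gamma_j$.

Within step $j$, the symbols $P,\Gamma,\pi,\eta$ carry the index $j-1$, and $u,\rho$ carry the index $j$. Given the earlier columns, $u$ has covariance $\Gamma$. We write $A_s$ for its conditional Appell vectors.

If the earlier columns are linearly independent, (5) gives
$$\rho-1=\langle\mathbf 1,A_2\rangle/n\prec m_j^{-1/2}.$$
So $\Xi$ has full rank with overwhelming probability. Formally, we stop all processes at the first $j$ with $\rho_j=0$.

Fix a unit vector $a\in\mathbb R^q$. Let $y_j$ be the vector in the span of the first $j$ columns with $\langle\boldsymbol\xi_l,y_j\rangle=a_l$ for $l\le j$. Thus $y_0=0$ and $y_q=y(a)$. Put
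$$Y_j=\sqrt{nm_j}\,y_j,\qquad\alpha_j=a_j-\langle\boldsymbol\xi_j,y_{j-1}\rangle,\qquad\gamma_j=\alpha_j/\rho_j,\qquad b_j=|a_j|+m_j^{-1/2}.$$
Note that $\sum_jb_j^2\prec1$. The Gram–Schmidt process gives
$$\Gamma_j-\Gamma_{j-1}=\frac{\Gamma-uu^T/\rho}{m_j},\qquad Y_j=\sqrt{\frac{m_j}{m_{j-1}}}\,(Y_{j-1}+\gamma_ju),\qquad u\perp Y_{j-1}. \tag{7}$$

**Lemma 5.1.** For $j\le q$ and every fixed unit vector $x$:

1. $x^T\Gamma_jx=1+O_\prec(m_j^{-1/2})$.
2. $\|Y_j\|^2/n=\sum_{l\le j}a_l^2+O_\prec(m_j^{-1/2})$.
3. If $m\ge n^{2/3}$, then $\Gamma_j^{\circ2}-\mathbf 1\mathbf 1^T/m_j\prec1$.

*Proof.* For part 1, stop the process $x^T\Gamma_jx$ when it first exceeds $2$. Until then, $x^Tu\prec1$. By (7), the increment is the martingale difference $(x^T\Gamma x-(x^Tu)^2)/m_j$ plus $O_\prec(m_j^{-3/2})$. By (6), the stopped process is $1+O_\prec(m_j^{-1/2})$. With overwhelming probability it is therefore never stopped.

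Polarization and Schur's bound for entrywise products of positive semidefinite matrices now give
$$(\Gamma_j)_{il}=I_{il}+O_\prec(m_j^{-1/2}),\qquad\|u_j\|_\infty\prec1,\qquad\Gamma_j^{\circ s}\prec n/m_j\quad(s\ge1). \tag{8}$$

For part 2, stop the process $m_j\|y_j\|^2$ when it first exceeds $2$. Until then, $\alpha_j=a_j+O_\prec(m_j^{-1/2})$. The increment is
$$\frac{m_j\alpha_j^2}{m_{j-1}\rho}-\|y_{j-1}\|^2=a_j^2+\big(\alpha_j^2-a_j^2-\|y_{j-1}\|^2\big)+O_\prec(b_j^2m_j^{-1/2}).$$
The bracket is a martingale difference of size $O_\prec(b_jm_j^{-1/2})$. We conclude as before.

For part 3, put $w=u\circ u$. By (8), both $\Gamma\circ\Gamma$ and $\Gamma\circ uu^T$ are $O_\prec(n/m_j)$, and $ww^T\prec n$. Squaring the update (7) entrywise gives
$$\Gamma_j^{\circ2}-\Gamma_{j-1}^{\circ2}=\frac{2\,\Gamma\circ(\Gamma-uu^T)}{m_j}+\frac{ww^T}{m_j^2}+O_\prec(nm_j^{-5/2}).$$
The conditional mean of $ww^T$ is $\pi\pi^T+\operatorname{Cov}(A_2)$. By (4) and (8), this is $\mathbf 1\mathbf 1^T+O_\prec(nm_j^{-1/2})$.

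The increment is thus $\mathbf 1\mathbf 1^T/m_j^2$, plus a martingale difference of size $O_\prec(n/m_j^2)$, plus $O_\prec(nm_j^{-5/2})$. The last two terms sum to $O_\prec(nm^{-3/2})=O_\prec(1)$. Finally, $\Gamma_0=I$ and $\sum_{l\le j}m_l^{-2}=1/m_j+O(1/n)$. $\square$

In particular, $\gamma_j=a_j+O_\prec(m_j^{-1/2})$. We will use the following rule repeatedly.

**Summation rule.** Suppose $x_j\prec\ell$ for all $j$, where $\ell\ge1$. Then $\sum_j\gamma_j^sx_j\prec\ell$ for $s\ge2$. The same holds for $s=1$ if $x_j=L_ju_j$ with $L_j$ predictable and $L_j\prec n^C$.

The first claim follows from $\sum b_j^2\prec1$. For the second, $\alpha_jL_ju_j$ is a martingale difference because $P_{j-1}y_{j-1}=0$, so (6) applies. Replacing $\alpha_j$ by $\gamma_j$ costs $O_\prec(b_j^2\ell)$ at step $j$.

Applying the rule to each coordinate of (7) gives $\|Y_j\|_\infty\prec1$.

### 5.3 Proof of Theorem 3.3

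Now let $m\ge n^{2/3}$. Define Hermite polynomials by $\sum_rh_r(x;v)z^r/r!=e^{zx-vz^2/2}$, and apply them to vectors entrywise. Put
$$F_j^r=h_r\big(Y_j;\|Y_j\|^2/n\big).$$
These vectors have entries $O_\prec(1)$. Since $u\perp Y_{j-1}$, the generating function and (7) give
$$F_j^r=\Big(\frac{m_j}{m_{j-1}}\Big)^{r/2}\sum_{s=0}^r\binom rs\gamma_j^s\,F_{j-1}^{r-s}\circ h_s(u;\rho). \tag{9}$$
Iterating, for $r\ge1$,
$$F_q^r=\sum_{j=1}^q\Big(\frac m{m_{j-1}}\Big)^{r/2}\sum_{s=1}^r\binom rs\gamma_j^s\,F_{j-1}^{r-s}\circ h_s(u_j;\rho_j). \tag{10}$$

The population counterparts are
$$c_{s,j}=\mathbb E\,h_s(\xi_j;1),\qquad\mu_j^r=\mathbb E\,h_r\Big(\sum_{l\le j}a_l\xi_l;\sum_{l\le j}a_l^2\Big).$$
They are bounded and vanish in degrees $1$ and $2$. They satisfy
$$\mu_j^r-\mu_{j-1}^r=\sum_{s=3}^r\binom rs a_j^sc_{s,j}\,\mu_{j-1}^{r-s}. \tag{11}$$

We first expand $h_s(u;\rho)$. We have $u=B\boldsymbol\xi_j$ with $B=\sqrt\eta\,\Gamma$, and (8) gives $B_{il}=\sqrt\eta\,I_{il}+O_\prec(n^{-1/2})$. Hence, for $t\ge3$, the $t$-th conditional cumulant of each coordinate of $u$ is
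$$\eta^{t/2}\operatorname{cum}_t(\xi_j)+O_\prec(n^{-1/2}). \tag{12}$$
Compare the Hermite and Appell generating functions. The entries of $\pi-\rho\mathbf 1$ are $O_\prec(m_j^{-1/2})$, and both $1/m_j$ and $\eta^{3/2}m_j^{-1/2}$ are $O(n^{-1/2})$. So, entrywise,
$$h_s(u;\rho)=\sum_{t=0}^s\binom st\eta^{t/2}c_{t,j}A_{s-t}+\binom s2(\pi-\rho\mathbf 1)\circ A_{s-2}+O_\prec(n^{-1/2}). \tag{13}$$
In particular, again entrywise,
$$h_s(u;\rho)=A_s+O_\prec(\sqrt\eta). \tag{14}$$
By (5) and (8), every predictable vector $g$ with entries $O_\prec(1)$ satisfies
$$\langle g,A_s\rangle\prec n/\sqrt{m_j},\qquad s\ge1. \tag{15}$$

**Lemma 5.2.** For $0\le r\le k$ and $j\le q$:

- (I) $\langle\mathbf 1,F_j^r\rangle=n\eta_j^{r/2}\mu_j^r+O_\prec(\sqrt n)$.
- (II) $P_jF_j^r\prec\sqrt{m_j}$.
- (III) $\langle\pi_j-\mathbf 1,F_j^r\rangle\prec\sqrt n$.

*Proof.* We use induction on $r$. For $r=0$, claims (I) and (III) are identities, and (II) follows from Lemma 5.1(1). For $r\ge1$ we prove the claims in the order listed. We write the argument for the index $q$; it is the same for any smaller index.

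Suppose (I) and (II) are known for $g=F_{j-1}^{r'}$. Then for $s\ge1$,
$$g^T\Gamma^{\circ s}g\prec n\quad\text{and}\quad\langle g,A_s\rangle\prec\sqrt n,\qquad\text{unless }(r',s)=(0,2). \tag{16}$$
The second bound follows from the first by (5). For $s=1$ the first bound is (II). For $s\ge3$, the absolute row sums of $\Gamma^{\circ s}$ are $O_\prec(1+nm_j^{-3/2})=O_\prec(1)$. For $s=2$ and $r'\ge1$, claim (I) gives
$$\langle\mathbf 1,g\rangle\prec\sqrt n+n\eta^{3/2}\prec\sqrt{nm_j}, \tag{17}$$
and Lemma 5.1(3) applies.

*Claim (I).* Pair (10) with $\mathbf 1$, and write $g=F_{j-1}^{r-s}$. The terms with $s=1$ sum to $O_\prec(\sqrt n)$, by (16) and the summation rule. For $s\ge2$ we show that
$$\langle g,h_s(u;\rho)\rangle=\eta^{s/2}c_{s,j}\langle\mathbf 1,g\rangle+O_\prec(\sqrt n). \tag{18}$$
There are three cases.

- If $s=r=2$, the left side is zero by the definition of $\rho$.
- If $s=2<r$, it equals $\langle g,A_2\rangle+\langle g,\pi-\mathbf 1\rangle+(1-\rho)\langle g,\mathbf 1\rangle$. Use (16), (III) and (17).
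- If $s\ge3$, use (13). The term containing $\pi-\rho\mathbf 1$ contributes $O_\prec(n/m_j)$, by (15) applied separately to $\pi-\mathbf 1$ and $(1-\rho)\mathbf 1$. The terms $A_{s-t}$ with $t<s$ are covered by (16), except for $\langle\mathbf 1,A_2\rangle$. That term has a coefficient $O(\eta^{3/2})$, so (15) suffices.

Insert (18) into (10) and use (I) in lower degrees. The summation rule gives
$$\langle\mathbf 1,F_q^r\rangle=n\eta_q^{r/2}\sum_j\sum_{s=3}^r\binom rs\gamma_j^sc_{s,j}\,\mu_{j-1}^{r-s}+O_\prec(\sqrt n).$$
For $s\ge3$ we have $\gamma_j^s=a_j^s+O_\prec(b_j^2m^{-1/2})$. Replacing $\gamma_j$ by $a_j$ therefore costs $O_\prec(n\eta_q^{r/2}m^{-1/2})=O_\prec(\sqrt n)$. The sum now telescopes by (11).

*Claim (II).* For $r=1$ we have $P_qY_q=0$. Let $r\ge2$. Since $P_q=P_qP_{j-1}$, it suffices to bound (10) with $P_{j-1}$ applied to its $j$-th term. For $g=F_{j-1}^{r-s}$ and $s\ge1$, (5) and (16) give
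$$\|P(g\circ A_s)\|^2\prec\eta\,g^T\Gamma^{\circ(s+1)}g\prec m_j .$$
The exceptional case of (16) does not occur, because $r\ge2$. The error in (14) also has norm $O_\prec(\sqrt{m_j})$. As $(m/m_{j-1})^{r/2}\sqrt{m_j}\le\sqrt m$, the summation rule gives (II).

*Claim (III).* By (7) and (9), the quantity $\langle\pi_q-\mathbf 1,F_q^r\rangle$ is the sum of
$$\sum_j\Big(\frac m{m_{j-1}}\Big)^{r/2}\sum_{s=1}^r\binom rs\gamma_j^s\big\langle(\pi-\mathbf 1)\circ F_{j-1}^{r-s},\,h_s(u;\rho)\big\rangle$$
and
$$\sum_j\Big(\frac m{m_j}\Big)^{r/2}\frac{\langle x_j,F_j^r\rangle}{m_j},\qquad\text{where } x_j=\pi-\frac{u\circ u}\rho .$$
By (8), (14) and (15), each inner product in the first sum is $O_\prec(\sqrt n)$. The summation rule bounds that sum.

For the second sum, (9) shows that, up to a factor at most $1$, the vector $F_j^r$ equals
$$F_{j-1}^r+r\gamma_jF_{j-1}^{r-1}\circ u+O_\prec(b_j^2)$$
entrywise. Since $x_j=(1-1/\rho)\pi-A_2/\rho$, the bounds (8), (16) and (17) give $\langle x_j,F_{j-1}^r\rangle\prec\sqrt n$. By (14), we have $x_j\circ u=-A_3-2A_1+O_\prec(\sqrt\eta)$ entrywise. Hence $\langle x_j\circ u,F_{j-1}^{r-1}\rangle\prec\sqrt{nm_j}$. The second sum is therefore
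$$O_\prec\Big(\sum_j\frac{\sqrt n+b_j\sqrt{nm_j}+nb_j^2}{m_j}\Big)=O_\prec(\sqrt n).\qquad\square$$

We can now finish the proof of Theorem 3.3. Put $Y(a)=\sqrt{nm}\,y(a)$. The series $\log\sum_r\frac1n\langle\mathbf 1,F_q^r\rangle z^r/r!$ differs from the empirical cumulant generating function of $Y(a)$ only in its quadratic term. Likewise, $\log\sum_r\mu_q^rz^r/r!$ differs from the cumulant generating function of $\langle a,\xi\rangle$ only in its quadratic term. By (I),
$$\widehat{\operatorname{cum}}_t(Y(a))=(m/n)^{t/2}\operatorname{cum}_t(\langle a,\xi\rangle)+O_\prec(n^{-1/2}),\qquad t=1\ \text{ or }\ 3\le t\le k. \tag{19}$$

The vector $Y(a)$ is linear in $a$. So (19) and Lemma 5.1(2) extend by polarization to joint cumulants and inner products. By Lemma 2.3,
$$R_v=\big(1+O_\prec(m^{-1/2})\big)\,Y(a^v).$$
This scalar factor changes the $k$-th cumulants by $O_\prec(n^{-1/2})$, since $(m/n)^{k/2}m^{-1/2}\le n^{-1/2}$. $\square$

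### 5.4 Proof of Proposition 4.2

Let $J$ be the support of $a=a^v$. Let $Q$ project onto the orthogonal complement of the columns of $\Xi$ outside $J$, and condition on those columns. Put
$$B=\sqrt{\frac n{m+|J|}}\,Q,\qquad\zeta=\Xi a,\qquad u=B\zeta .$$
The entries of $\zeta$ are i.i.d., standardized and sub-exponential. Let $A_s$ be the Appell vectors of $u$. The bounds (8) hold for $\Gamma=BB^T$.

The range of $Q$ is the orthogonal sum of $\ker\Xi^T$ and $\mathcal S=\operatorname{span}\{Y(e_j):j\in J\}$. The range of $P^v$ is the orthogonal sum of $\ker\Xi^T$ and $\mathbb RR_v$. Hence $P^v=Q-\Pi$, where $\Pi$ projects onto $\mathcal S\cap R_v^\perp$. Let $Q'$ be $Q$ with its diagonal set to zero. Then
$$\sum_{i\ne l}P^v_{il}H_iH_l=-\|\Pi H\|^2+\sum_i\Pi_{ii}H_i^2+H^TQ'H. \tag{20}$$

*The main term.* In this paragraph all errors are $O_\prec(n^{-c})$. The vectors $Y(e_j)/\sqrt n$, for $j\in J$, are orthonormal up to such an error. In this basis $R_v/\sqrt n$ has coordinates $a_j$, up to such an error. By (3) and the polarized form of (19),
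$$\tfrac1n\langle Y(e_j),H\rangle=(m/n)^{k/2}\big(\kappa_ja_j^{k-1}+O_\prec(n^{-c})\big).$$
The projection of $(\kappa_ja_j^{k-1})_j$ orthogonal to $a$ has squared length $\Delta_v$. Therefore
$$\|\Pi H\|^2=n(m/n)^k\big(\Delta_v+O_\prec(n^{-c})\big).$$

*The other terms.* We show that they are $O_\prec(n/\sqrt m)$. This suffices, because $(n/m)^km^{-1/2}\le n^{-(k+1/2)\epsilon}$.

We have $y(a)=Q\Xi_J(\Xi_J^TQ\Xi_J)^{-1}a_J$, and (4) gives $\Xi_J^TQ\Xi_J=m(I+O_\prec(m^{-1/2}))$. So $R_v=u+O_\prec(m^{-1/2})$ entrywise.

By (3), the entry $H_i$ is the coefficient of $z^{k-1}/(k-1)!$ in
$$e^{zR_{v,i}}\Big/\Big(\tfrac1n\sum_le^{zR_{v,l}}\Big).$$
By (8), (12) and (19), the sample cumulants of $R_v$ up to order $k$ agree with the cumulants of each $u_i$ up to $O_\prec(m^{-1/2})$. Hence $H=A_{k-1}+O_\prec(m^{-1/2})$ entrywise. Since $\Pi$ has bounded rank, the middle term of (20) is $O_\prec(1)$. Since $\|Q'\|\le1$, the last term is $f+O_\prec(n/\sqrt m)$, where
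$$f=\sum_{i\ne l}Q_{il}A_{k-1,i}A_{k-1,l}.$$

For $i\ne l$ and $s,t\ge1$, the joint cumulant of $s$ copies of $u_i$ and $t$ copies of $u_l$ is $\operatorname{cum}_{s+t}(\zeta_1)\sum_jB_{ij}^sB_{lj}^t$. By (8) this is $O_\prec(m^{-1/2})$, and it is $O_\prec(1/n)$ when $s,t\ge2$. The generating function of the numbers $\mathbb E[A_{s,i}A_{t,l}]$ is the exponential of the generating function of these mixed cumulants. Consequently,
$$\mathbb E[A_{s,i}A_{t,l}]\prec m^{-1/2}\quad(s+t>0),\qquad\mathbb E[A_{k-1,i}A_{k-1,l}]\prec1/m .$$
Since $Q_{il}\prec\sqrt m/n$, we get $\mathbb Ef\prec n/\sqrt m$.

Each expected derivative of $f$ in $\zeta$ is, up to permuting tensor factors, a bounded linear combination of tensors
$$\sum_{i\ne l}Q_{il}\,\mathbb E[A_{k-1-s,i}A_{k-1-t,l}]\;B_i^{\otimes s}\otimes B_l^{\otimes t},\qquad s\ge1,\ t\ge0 .$$
By (8), the map $e_i\mapsto B_i^{\otimes s}$ has norm $O_\prec(\sqrt{n/m})$. If $t\ge1$, the tensor has Frobenius norm $O_\prec((n/m)\|Q\|_F)=O_\prec(n/\sqrt m)$. If $t=0$, the sum over $l$ is $O_\prec(1)$ for each $i$, and the same bound follows. By (4), $f\prec n/\sqrt m$. $\square$

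### 5.5 Proof of Theorem 3.1(c)

The first $k$ standard Gaussian moments form an interior point of the convex hull of the curve $(x,\dots,x^k)$. So there is a finitely supported variable $\omega$ whose first $k-1$ moments are Gaussian and whose $k$-th moment is not. We use errors with the law
$$\xi=\vartheta\omega+\sqrt{1-\vartheta^2}\,g_0, \tag{21}$$
where $g_0$ is an independent standard Gaussian. The constant $\vartheta\in(0,1/2]$ is chosen in the next lemma and depends only on $\omega$. The $k$-th cumulant of $\xi$ is nonzero.

**Lemma 5.3.** For small enough $\vartheta$ the following holds. Let $Y\in\mathbb R^n$ be the sum of a vector with i.i.d. entries (21) and an independent centered Gaussian vector. Let $\Theta=\operatorname{Cov}(Y)^{-1}$. Then the total variation distance between the law of $Y$ and $N(0,\Theta^{-1})$ tends to zero with $\nu=\sum_{i,l}|\Theta_{il}|^k$, uniformly in $n$.

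*Proof.* Note that $\|\Theta\|\le1$. Put $\psi(z)=e^{-z^2/2}\,\mathbb Ee^{z\omega}$. For $\theta\in\mathbb C^n$ and $w=\Theta^{1/2}\theta$,
$$\mathbb E\exp\big(\theta^T\Theta^{1/2}Y-\theta^T\theta/2\big)=\prod_i\psi(\vartheta w_i).$$
The left side is $\sum_\alpha c_\alpha\theta^\alpha/\alpha!$, where the $c_\alpha$ are the Hermite moments of $\Theta^{1/2}Y$.

Now let $\theta$ be a standard complex Gaussian vector. Its monomials are orthogonal, with $\mathbb E|\theta^\alpha|^2=\alpha!$, as in Bargmann's construction [2]. So the $\chi^2$-divergence of the law of $Y$ from $N(0,\Theta^{-1})$ satisfies
$$1+\chi^2=\sum_\alpha\frac{c_\alpha^2}{\alpha!}=\mathbb E\prod_i|\psi(\vartheta w_i)|^2, \tag{22}$$
provided the right side is finite. Indeed, the Hermite series then converges in $L^2$, and it is the likelihood ratio because it has the correct Laplace transform.

We have $|\psi(z)|^2\le e^{C|z|^2}$ everywhere, and $\log\psi$ is analytic near $0$ with a zero of order $k$. Use a smooth cutoff to join $2\operatorname{Re}\log\psi$ near $0$ to $C|z|^2$ away from $0$. This gives a function $\varphi:\mathbb C\to\mathbb R$ with bounded Hessian and $|\psi|^2\le e^\varphi$. On all of $\mathbb C$,
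$$\varphi(z)=\operatorname{Re}\varphi_0(z)+O(|z|^{2k}),\qquad\nabla\varphi(z)=c\,\bar z^{\,k-1}+O(|z|^k),$$
where $\varphi_0$ is a polynomial in $z$ without constant term.

Regard $\Phi=\sum_i\varphi(\vartheta w_i)$ as a function of the standard Gaussian vector $\sqrt2\,\theta\in\mathbb R^{2n}$. Its gradient is $(\vartheta/\sqrt2)\,\Theta^{1/2}(\nabla\varphi(\vartheta w_i))_i$. For $t\ge1$ we have $\mathbb Ew_i^t=0$ and $\mathbb E[w_i^t\bar w_l^t]=t!\,\Theta_{il}^t$. It follows that
$$|\mathbb E\Phi|\le C\nu,\qquad\mathbb E\|\nabla\Phi\|^2\le C\nu .$$

The function $\|\nabla\Phi\|$ is Lipschitz with constant at most $\vartheta^2\sup\|\nabla^2\varphi\|$. Choose $\vartheta$ so that this is at most $1/10$. Gaussian concentration then bounds $\mathbb Ee^{5\|\nabla\Phi\|^2}$ uniformly for small $\nu$. By uniform integrability, $\mathbb Ee^{2\|\nabla\Phi\|^2}\to1$ as $\nu\to0$.

The Maurey–Pisier inequality [10] states that $\mathbb Ee^{\Phi-\mathbb E\Phi}\le\mathbb Ee^{\pi^2\|\nabla\Phi\|^2/8}$. So (22) is at most $\mathbb Ee^\Phi\le1+o(1)$. $\square$

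*The two hypotheses.* Additional samples can only help. We may therefore assume $\epsilon\le1/20$ and $n=p+\lfloor p^{1-1/k-\epsilon}\rfloor$.

Take $p-2$ independent sources with law (21), collected in a vector $z$, and two further vertices $v,w$. Put $\tau=1/\log n$. Draw independent standard Gaussian parameter vectors $g_1,g_2\in\mathbb R^{p-2}$, once for the whole sample. With two further errors $\xi',\xi''$ of law (21), set
$$Y_1=\xi'+\tau g_1^Tz,\qquad Y_2=\xi''+\tau g_2^Tz .$$
Under the first hypothesis,
$$X_v=\tfrac12\mathbf 1^Tz+Y_1,\qquad X_w=\tfrac12\mathbf 1^Tz+\tfrac35Y_1+\tfrac45Y_2 .$$
Under the second, $v$ and $w$ are exchanged.

The first hypothesis is a model (1) with an edge $v\to w$ of standardized weight $3/4$. The standardized weights from the sources to $v$ and $w$ are the entries of $\frac12\mathbf 1+\tau g_1$ and $\frac14\mathbf 1+\tau g_2$. With probability $1-o(1)$, all weights lie in $[1/5,4/5]$. The model then belongs to all three classes once $K\ge K_0(k)$. Any causal order distinguishes the two hypotheses. It remains to show that the two distributions of the data, averaged over $g_1,g_2$, are at total variation distance $o(1)$.

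*Indistinguishability.* Condition on the $n\times(p-2)$ data matrix $\Xi$ of the sources. The sample vectors of $Y_1$ and $Y_2$ are independent. Each has the form in Lemma 5.3, with $\Theta=(I+\tau^2\Xi\Xi^T)^{-1}$. If both were Gaussian, the pair $(Y_1,\frac35Y_1+\frac45Y_2)$ would be exchangeable and the two hypotheses would coincide. So it suffices to prove that $\sum_{i,l}|\Theta_{il}|^k\to0$ in probability.

Let $P$ project onto $\ker\Xi^T$, and put $m=n-p+2$. By (8),
$$\sum_{i,l}|P_{il}|^k\prec\frac{m^k}{n^{k-1}}+\frac{m^{k/2}}{n^{k-2}}=O(n^{-k\epsilon/2}).$$
The singular value decomposition of $\Xi$ shows that
$$0\preceq\Theta-P\preceq I,\qquad\Theta-P\preceq\tau^{-2}\,\Xi(\Xi^T\Xi)^{-2}\Xi^T=\tau^{-2}\sum_jy(e_j)y(e_j)^T .$$
By Section 5.2, the entries of $y(e_j)$ are $O_\prec((nm)^{-1/2})$. So the diagonal entries of $\Theta-P$, and hence all its entries, are $O_\prec(1/m)$. Therefore
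$$\sum_{i,l}|(\Theta-P)_{il}|^k\le\max_{i,l}|(\Theta-P)_{il}|\cdot\operatorname{tr}(\Theta-P)\prec\frac n{m^2}=O(n^{-1/5}).$$
This proves part (c) and completes the proof of Theorem 3.1. $\square$

## 6 Applications

The same residuals recover the edges.

**Corollary 6.1.** In the setting of Theorem 3.1(a) or (b), suppose also that $n-p\ge n^\epsilon(d+1)$, where $d$ is the maximum out-degree. Then $G$ can be recovered in polynomial time with overwhelming probability, without knowledge of $d$.

*Proof.* When $v$ is deleted as a sink of $G[U]$, we have $s_{uv}=a^u_v$ for each $u\in U\setminus v$. This is zero unless $u\to v$. If $u\to v$, it has magnitude at least $K^{-2}(d+1)^{-1/2}$. Declare $u\to v$ when $|\hat s_{uv}|>n^{\epsilon/4}/\sqrt{n-p}$. By Theorem 3.3, all these decisions are correct with overwhelming probability. $\square$

Together with Theorem 3.1(c), this settles recovery of the whole graph in $\mathcal L_1$ and $\mathcal L_2$ when $K\ge K_0(k)$ and the out-degree is at most $p^{1-1/k}$. The minimax sample size is again $p+p^{1-1/k+o(1)}$, with no restriction on the in-degree.

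**Remark 6.2.** Without a bound on the out-degree, the edges cost more than the order. Take errors (21), put $d=\lfloor(p-1)/2\rfloor$, and give weight $1$ to the edges
$$u\to w_i,\qquad u\to v_j,\qquad w_i\to v_j\qquad(1\le i,j\le d).$$
In the $j$-th alternative, delete $u\to v_j$ and raise the weights of all edges $w_i\to v_j$ to $1+1/d$. This shifts $X_{v_j}$ by $d^{-1}\sum_i\xi_{w_i}$, which has variance $1/d$.

The errors have a Gaussian component of variance at least $1/2$. So each alternative has Kullback–Leibler divergence at most $1/d$ per sample from the original model. By Fano's inequality, recovering the graph in $\mathcal L_1$ needs at least order $p\log p$ samples when $K\ge K_0(k)$.

## 7 Discussion

In the three classes above, moment equations locate sinks with $(1+o(1))p$ samples. In $\mathcal L_1$ and $\mathcal L_2$, no other use of the data improves the exponent of the excess $n-p$.

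We have not determined $n^*(\mathcal L)$ for the full class. The obstacle is a vertex with $Z_v=(\xi_v+\xi_w)/\sqrt2$, where the two errors have the same law and $w$ has many children. Then $\Delta_v=0$ and the pairwise statistics can all be small. If error laws vary across the graph, the size of $t_v$ does not expose $v$ either. For $\mathcal L_3$, we only know that the second-order exponent lies between $1-1/k$ and $1-1/(2k+1)$.

The lower bound is minimax and uses the particular laws (21). It would be interesting to know which other error laws share the threshold, and to replace the factor $p^{o(1)}$ by its exact order.
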